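# Scarf's Rule with Forecast Updates: Robust Dynamic Staffing from Mean Squared Errors Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform adjusts its workforce over several days to meet a demand that is revealed at the end. It receives a new forecast each day, while hiring and releasing become harder. We assume that it knows only a bound on the mean squared error of each forecast. The errors may be biased, unbounded and arbitrarily dependent.

For linear hiring and releasing fees, we solve the minimax problem in closed form, which extends Scarf's rule from one order to any number of revisions. The optimal algorithm smooths the forecasts and adds a deterministic safety stock, with all parameters read off a planar convex hull. For arbitrary polyhedral supply constraints, we prove a duality theorem that reduces the problem to a deterministic game, and we derive an approximation scheme from it. We also obtain exact polynomial-size programs for convex daily costs and for one decaying pool of workers. With many decaying pools, no fully polynomial approximation scheme exists unless P = NP.

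## 1. Introduction

Scarf (1958) considered a newsvendor who knows only the mean $f$ and standard deviation $\sigma$ of demand. With unit shortage cost $c$ and unit excess cost $C$, and with $f$ not too small, the minimax order is $f+\frac\sigma2(\sqrt{c/C}-\sqrt{C/c})$. Its worst-case expected cost is $\sigma\sqrt{cC}$. The rule needs only a forecast and its error, but it allows only one decision.

**Staffing with sequential forecasts.** Feng, Manshadi, Niazadeh and Neyshabouri (2025) study last-mile staffing, where forecasts improve daily while workers become scarce. They argue that forecasts from black-box learning systems have no credible Bayesian model, although their frequentist accuracy can be measured. They encode accuracy by adversarial intervals of known width and compute a minimax optimal algorithm by linear programming.

Their exact results require errors that are bounded with certainty. Possible violations are charged as an additive loss. A backtest, however, typically reports an average error, such as the mean squared error at each lead time. This suggests the following question.

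> *What is the minimax optimal way to staff over time if the mean squared error of each forecast is all that is known?*

**Our main contributions.** Suppose that adding a worker on day $t$ costs a premium $a_t$ and releasing one costs $b_t$, with both fees rising over time. Let $\sigma_t^2$ bound the mean squared error on day $t$.

> **(Informal) Main Result.** Plot the points $(a_tb_t,\sigma_t^2)$, starting at $(0,\sigma_0^2)$ and ending at $(cC,0)$. The minimax cost is the sum of $\sqrt{\text{width}\times\text{height}}$ over the edges of their lower convex hull. It is attained by a linear rule whose coefficients are determined by the fees and the slopes of those edges.

This is Theorem 1, and Scarf's rule is the case of a single edge. We then allow constraints on supply.

1. For every polyhedral staffing problem, the minimax cost equals the value of a deterministic game, minimized over $T+1$ smoothing weights. It also equals a supremum over bounded martingales (Theorem 2). This covers the pools, wages, budgets and releases in the single-station models of Feng et al.
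2. Every such problem can be solved to within $\varepsilon\max(c,C)\sigma_0$ in time $\exp(\tilde O(1/\varepsilon))$ times a fixed polynomial in the input size (Theorem 3).
3. Convex daily costs and a single decaying pool each admit an exact convex program of polynomial size (Theorems 4 and 5).
4. With many decaying pools, polynomial dependence on $1/\varepsilon$ is impossible unless P = NP (Theorem 6). The same supply model is polynomially solvable under interval predictions.

### 1.1. Summary of our Techniques

**Smoothing.** Each accuracy constraint ties a forecast to the final demand, so the adversary's choices are coupled across days. An identity for running averages turns a weighted sum of squared errors into a sum of squared revisions. The platform observes these revisions as they occur.

**Martingale prices.** For lower bounds, we first choose a martingale of shadow prices for labor. We then make the forecast revisions proportional to its increments. The forecast errors interact with this martingale only through its second moments, which is why a planar convex hull appears.

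### 1.2. Practical & Managerial Insights

Under linear fees, forecast updates improve on Scarf's one-shot guarantee if and only if some day satisfies
$$\frac{\sigma_t^2}{\sigma_0^2}+\frac{a_tb_t}{cC}<1 .$$
The optimal rule ignores forecasts that are not vertices of the hull, and it moves only part of the way toward the others. It remains minimax optimal even when the forecasts are known to be exact conditional expectations.

Our upper bounds also hold path by path. Over many operating days, they therefore bound the average cost in terms of the empirical squared errors, with no probabilistic assumption.

Appendix A discusses further related work.

## 2. Preliminaries

**Setting & notation.** Decisions are made on days $0,\dots,T$, and the demand $d$ is revealed on day $T+1$. On day $t$ the platform sees a forecast $f_t$ and chooses a vector $x_t$. The plan $x=(x_0,\dots,x_T)$ must lie in a nonempty polyhedron $\mathcal X$. It produces a staffing level $X(x)$, which is linear in $x$, at a convex piecewise linear expense $K(x)\ge0$. For $c,C>0$, the total cost is
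$$\operatorname{cost}(x,d)=K(x)+c\,(d-X(x))^++C\,(X(x)-d)^+=K(x)+\max_{P\in[-C,c]}P\,(d-X(x)). \tag{1}$$
We write $M=\max(c,C)$, $f_{T+1}=d$ and $\sigma_{T+1}=0$.

In the *decaying-pool model* of Feng et al., pool $i$ has size $s_i$ and nonincreasing availability rates $\rho_{it}\in[0,1]$. The hires $x_{it}\ge0$ satisfy $\sum_t x_{it}/\rho_{it}\le s_i$, with $x_{it}=0$ when $\rho_{it}=0$. Here $X=\sum_{i,t}x_{it}$ and $K=0$. Wages, budgets and releases add further linear terms and constraints.

**Assumption 1 (Accuracy of forecasts).** The initial forecast $f_0$ is a known number. The joint law of $(f_1,\dots,f_T,d)$ is arbitrary subject to $\mathbb E(f_t-d)^2\le\sigma_t^2$ for $t=0,\dots,T$.

We take $\sigma_0>0$ and $\sigma_0\ge\dots\ge\sigma_T$. Monotonicity loses nothing, since the platform can replace each forecast by the most accurate one received so far.

**Definition 1 (Cost guarantee).** An online algorithm chooses $x_t$ from $f_0,\dots,f_t$ and private randomness, and always produces a plan in $\mathcal X$. Its *cost guarantee* is the supremum of its expected cost over the laws in Assumption 1. The *minimax cost* $\Gamma^*$ is the infimum of all cost guarantees.

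### 2.1. Discussion on the Model Primitives

As in Feng et al., staffing is fractional. Demand is real-valued in our model. All upper bounds remain valid if demand must be nonnegative, and a lower bound remains valid whenever the law that proves it has $d\ge0$. Remark 2 gives an explicit condition for this in the linear case.

## 3. Minimax Optimal Algorithms in the Base Model

We first develop one certificate for each player. We then match them in closed form for linear fees, and finally show that they match in general.

### 3.1. Upper and Lower Certificates

A *schedule* is a vector $v=(v_1,\dots,v_{T+1})\ge0$ with $v_{T+1}>0$. Its tail sums are $w_t=\sum_{s\ge t}v_s$. Starting from $m_0=f_0$, define
$$p_t=\frac{f_t-m_{t-1}}{w_t},\qquad m_t=m_{t-1}+v_tp_t\qquad(t=1,\dots,T+1). \tag{2}$$
Thus $m_t$ is an exponentially smoothed forecast with gain $v_t/w_t$. The prefixes of $f$ and $p$ determine each other, and every real sequence $p$ can occur. Since $v_{T+1}=w_{T+1}$, we have $d=m_{T+1}=f_0+\sum_tv_tp_t$.

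Put $\lambda_0=1/w_1$ and $\lambda_t=1/w_{t+1}-1/w_t\ge0$ for $1\le t\le T$. Define the convex function
$$R(v)=\frac12\sum_{t=0}^T\lambda_t\sigma_t^2=\frac12\sum_{t=1}^{T+1}\frac{\sigma_{t-1}^2-\sigma_t^2}{w_t}.$$
Call a pair $(\Gamma,v)$ *attainable* if some deterministic online algorithm satisfies
$$\operatorname{cost}(x,d)\le\Gamma+\frac12\sum_{t=1}^{T+1}v_tp_t^2\qquad\text{for every sequence }p. \tag{3}$$

**Lemma 1.** *On every path, $\sum_{t=1}^{T+1}v_tp_t^2=\sum_{t=0}^T\lambda_t(f_t-d)^2$. Hence an algorithm satisfying (3) has cost guarantee at most $\Gamma+R(v)$.*

*Proof.* Fix $1\le t\le T$ and let $e=d-m_t$. Then $d-m_{t-1}=e+v_tp_t$ and $d-f_t=e-w_{t+1}p_t$, while $\lambda_t=v_t/(w_tw_{t+1})$. Expanding the squares gives
$$\frac{(d-m_{t-1})^2}{w_t}+\lambda_t(d-f_t)^2=\frac{(d-m_t)^2}{w_{t+1}}+v_tp_t^2 .$$
Sum over $t$ and use $(d-m_T)^2/w_{T+1}=v_{T+1}p_{T+1}^2$. ∎

For $0=q_0\le q_1\le\dots\le q_{T+1}$, write $\Delta q_t=q_t-q_{t-1}$ and define
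$$\Phi(q)=\max\Big\{\sum_{t=1}^{T+1}\sqrt{r_t\,\Delta q_t}\ :\ r\ge0,\ \ \sum_{s>t}r_s\le\sigma_t^2\ \text{ for }0\le t\le T\Big\}.$$

**Lemma 2.** *We have*
$$\Phi(q)=\inf_v\Big\{\frac12\sum_tv_tq_t+R(v)\Big\}.$$
*Suppose also that $q$ is strictly increasing and $\sigma_T>0$. Let the lower convex hull of the points $(q_t,\sigma_t^2)$ have vertices $0=t_0<\dots<t_k=T+1$, and let $-w_t^2$ be its slope on $[q_{t-1},q_t]$, with $w_t\ge0$. Then the $w_t$ are the tail sums of a minimizing schedule, and*
$$\Phi(q)=\sum_{j=1}^k\sqrt{(q_{t_j}-q_{t_{j-1}})(\sigma^2_{t_{j-1}}-\sigma^2_{t_j})}. \tag{4}$$

*Proof.* For every feasible $r$ and every schedule,
$$\sum_t\sqrt{r_t\Delta q_t}\le\frac12\sum_t\Big(w_t\Delta q_t+\frac{r_t}{w_t}\Big)=\frac12\sum_tv_tq_t+\frac12\sum_{t=0}^T\lambda_t\sum_{s>t}r_s\le\frac12\sum_tv_tq_t+R(v).$$

Under the additional hypotheses, the last slope of the hull is negative. By convexity, $w$ is positive and nonincreasing, so it defines a schedule. Set $r_t=w_t^2\Delta q_t$, which makes the first inequality tight. The sum $\sum_{s>t}r_s$ is the height of the hull at $q_t$, so $r$ is feasible. This height equals $\sigma_t^2$ whenever $\lambda_t>0$, because such a $t$ is a vertex. The second inequality is therefore tight too. Summing $w_t\Delta q_t$ edge by edge gives (4).

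In general, replace $q_t$ by $q_t+t\delta$, and replace $\sigma_t^2$ by $\sigma_t^2+\delta$ for $t\le T$. This can only raise the infimum. It raises $\Phi$ by $O(\sqrt\delta)$, since $r_t\mapsto(r_t-\delta)^+$ restores feasibility for the original bounds. Let $\delta\to0$. ∎

A *price process* is a martingale $P_0,\dots,P_{T+1}$ with values in $[-C,c]$, on a finite filtered probability space with trivial $\mathcal F_0$. Null atoms are allowed. Set $q_0=0$ and $q_t=\mathbb EP_t^2$ for $t\ge1$, and define
$$\Pi(P)=\sup_x\ \mathbb E\big[P_{T+1}X(x)-K(x)\big],\qquad D(P)=f_0P_0+\Phi(q)-\Pi(P).$$
The supremum is over adapted plans with values in $\mathcal X$.

**Lemma 3.** *For each price process there is a law satisfying Assumption 1 under which every online algorithm has expected cost at least $D(P)$. Under this law, $f_t=\mathbb E[d\mid\mathcal F_t]$ for $t\ge1$. The same holds for $t=0$ if $P_0=0$.*

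*Proof.* Let $I_1=P_1$, and let $I_t=P_t-P_{t-1}$ for $t\ge2$. These variables are orthogonal, they sum to $P_{T+1}$, and $\mathbb EI_t^2=\Delta q_t$. Take $r$ attaining $\Phi(q)$ and set
$$f_t=f_0+\sum_{s\le t}\sqrt{r_s/\Delta q_s}\;I_s\qquad(1\le t\le T+1),$$
omitting terms with $\Delta q_s=0$. Then $\mathbb E(d-f_t)^2\le\sum_{s>t}r_s\le\sigma_t^2$, and $\mathbb E[P_{T+1}d]=f_0P_0+\Phi(q)$. The statements about conditional expectations follow from the martingale property.

Once its private randomness is fixed, an algorithm produces an adapted plan. By (1), its expected cost is at least $\mathbb E[K(x)+P_{T+1}(d-X(x))]\ge D(P)$. ∎

### 3.2. Linear Fees: Scarf's Rule with Forecast Updates

Let $x_t\in\mathbb R$ be the net hire on day $t$, and let $X_t=x_0+\dots+x_t$ and $X=X_T$. Suppose that
$$K(x)=\sum_{t=1}^T\max(a_tx_t,-b_tx_t),$$
where $0=a_0\le a_1\le\dots\le a_{T+1}=c$ and $0=b_0\le b_1\le\dots\le b_{T+1}=C$. Costs are thus measured relative to hiring exactly $d$ workers on day 0.

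> **Algorithm 1.** Set $q_t=a_tb_t$ and compute the schedule $v$ from the hull in Lemma 2. On each day $t$, update $m_t$ by (2) and bring the staffing level to
> $$X_t=m_t+\frac12\sum_{s>t}v_s(a_s-b_s). \tag{5}$$

**Theorem 1.** *Under linear fees, $\Gamma^*=\Phi(q)$ with $q_t=a_tb_t$. If $q$ is strictly increasing and $\sigma_T>0$, this value is given by (4), and Algorithm 1 is minimax optimal. Both statements remain true if $(f_0,\dots,f_T,d)$ is known to be a martingale.*

*Proof.* Apply rule (5) with an arbitrary schedule, and put $x_{T+1}=d-X_T$. The total cost is $\sum_{t=1}^{T+1}\max(a_tx_t,-b_tx_t)$. For each of these days, $x_t=v_t\big(p_t-\frac{a_t-b_t}2\big)$. Therefore
$$\max(a_tx_t,-b_tx_t)=v_t\Big[\frac{a_tb_t}2+\max\Big(a_tp_t-\frac{a_t^2}2,\ -b_tp_t-\frac{b_t^2}2\Big)\Big]\le\frac{v_t}2\,(q_t+p_t^2).$$
By Lemma 1, the cost guarantee is at most $\frac12\sum_tv_tq_t+R(v)$. Lemma 2 gives $\Gamma^*\le\Phi(q)$ and shows that Algorithm 1 achieves this bound.

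The intervals $[-b_t,a_t]$ increase with $t$. Hence there is a martingale with $P_0=0$ and $P_t\in\{-b_t,a_t\}$. Taking expectations in $(P_t-a_t)(P_t+b_t)=0$ gives $\mathbb EP_t^2=a_tb_t$. For any adapted plan,
$$\mathbb E[P_{T+1}x_t]=\mathbb E[P_tx_t]\le\mathbb E\max(a_tx_t,-b_tx_t).$$
Thus $\Pi(P)\le0$. Lemma 3 supplies a martingale law under which every algorithm pays at least $\Phi(q)$. ∎

For $T=0$ we get $v_1=\sigma_0/\sqrt{cC}$, and (5) is Scarf's order. In general, Cauchy–Schwarz bounds (4) by $\sigma_0\sqrt{cC}$, with equality exactly when the hull has one edge. This is the criterion of Section 1.2.

As an example, take $T=1$, $c=C=\sigma_0=1$ and $a_1=b_1=\sigma_1=\frac12$. The platform hires $f_0$ and then moves two thirds of the way to $f_1$. Its guarantee is $\sqrt3/2$.

**Remark 1 (Irrevocable hiring).** If releases are forbidden, set $b_t=C$ for $t\ge1$ and follow the running maximum of the targets (5). No hire exceeds the corresponding hire under (5). The final excess over the target is at most the total number of workers that (5) would release, each of whom costs $C$. The cost therefore does not increase, and the minimax value is still $\Phi(q)$. In the worst-case price process the state $-C$ is now absorbing, which gives a random counterpart of the single-switch adversary of Feng et al.

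**Remark 2 (Nonnegativity).** If $d\ge0$, replacing every $X_t$ by $X_t^+$ increases no term of the cost. The law in the lower bound has $d=f_0+\sum_tv_tP_t$. Formula (4) therefore remains exact for nonnegative demand and staffing whenever $f_0\ge\sum_tv_tb_t$. For $T=0$ this is Scarf's own condition, $f_0\ge\sigma_0\sqrt{C/c}$.

### 3.3. Duality for Arbitrary Supply Constraints

Let $H\subset[-C,c]$ be a finite grid that contains both endpoints and has gaps of at most $\delta$. The following convex program has variables $\Gamma$, a schedule $v$, and decisions $x_t(p_1,\dots,p_t)$ indexed by grid sequences:
$$\begin{aligned}\inf\quad&\Gamma+R(v)+\delta^2w_1/8\\ \text{s.t.}\quad&x(p)\in\mathcal X,\qquad \operatorname{cost}\Big(x(p),\,f_0+\sum_tv_tp_t\Big)\le\Gamma+\frac12\sum_tv_tp_t^2\qquad(p\in H^{T+1}).\end{aligned} \tag{Tree}$$

**Theorem 2.** *For every instance,*
$$\Gamma^*=\inf\{\Gamma+R(v):(\Gamma,v)\text{ is attainable}\}=\sup_PD(P).$$
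*Every feasible solution of (Tree) yields a deterministic algorithm whose cost guarantee is at most its objective value. The value of (Tree) is at most $\Gamma^*+\delta\sigma_0/2$.*

*Proof.* **Step 1: From a solution to an algorithm.** Given the observed $p_t$, let $\bar p_t$ be its projection onto $[-C,c]$. Let $\tilde p_t$ be a random rounding of $\bar p_t$ to the adjacent grid points, with mean $\bar p_t$ and independent across days. Its variance is at most $\delta^2/4$.

On day $t$, play the average $\mathbb E\,x_t(\tilde p_1,\dots,\tilde p_t)$. This rule is deterministic and online, and it is feasible because $\mathcal X$ is convex. By Jensen's inequality, its cost at the demand $f_0+\sum_tv_t\bar p_t$ is at most
$$\Gamma+\frac12\sum_tv_t\bar p_t^2+\frac{\delta^2w_1}8 .$$
Passing to the true demand adds at most
$$\sum_tv_t\big[c\,(p_t-c)^++C\,(-C-p_t)^+\big]\le\frac12\sum_tv_t(p_t^2-\bar p_t^2).$$
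Hence $(\Gamma+\delta^2w_1/8,\,v)$ is attainable, and Lemma 1 applies.

**Step 2: From the program to a price process.** Let $V$ be the value of (Tree). Eliminating $\Gamma$ by (1) gives
$$V=\inf_{x,v}\ \max_\pi\ \Big\{\mathbb E_\pi\Big[K(x)-PX(x)+Pf_0+\sum_tv_t\Big(Pp_t-\frac{p_t^2}2\Big)\Big]+R(v)+\frac{\delta^2w_1}8\Big\},$$
where $\pi$ ranges over the distributions of $(p,P)$ on $H^{T+1}\times\{-C,c\}$. The expression is convex and continuous in $(x,v)$. It is linear in $\pi$, which ranges over a compact simplex. By Sion's (1958) minimax theorem, there is a fixed $\pi$ for which the infimum equals $V$.

Under this $\pi$, let $P_t=\mathbb E[P\mid p_1,\dots,p_t]$ for $t\le T$, and let $P_{T+1}=P$. This is a price process, and its adapted plans are exactly the feasible decision rules in (Tree). Moreover,
$$\mathbb E[Pp_t-p_t^2/2]=\mathbb E[P_tp_t-p_t^2/2]\le q_t/2 .$$
By Lemma 2, $V\le f_0P_0-\Pi(P)+\Phi(q')$, where $q'_t=q_t+\delta^2/4$ for $t\ge1$. Only the first increment of $q'$ differs from that of $q$, and $r_1\le\sigma_0^2$. Hence $\Phi(q')\le\Phi(q)+\delta\sigma_0/2$.

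Together with Lemmas 1 and 3, the two steps give
$$\sup_PD(P)\le\Gamma^*\le\inf_{\text{attainable}}\{\Gamma+R(v)\}\le V\le\sup_PD(P)+\frac{\delta\sigma_0}2 .$$
Let $\delta\to0$ to obtain the equalities. ∎

The size of (Tree) is exponential in the number of forecasts. However, a bounded number of forecasts suffices.

**Theorem 3.** *For any instance and any $\varepsilon\in(0,1)$, one can compute a number $\hat\Gamma\le\Gamma^*+\varepsilon M\sigma_0$ and an online algorithm with cost guarantee at most $\hat\Gamma$. The running time is $\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))$ times a fixed polynomial in the input size.*

*Proof.* Select day 0. After selecting a day $s$ with $\sigma_s>\varepsilon\sigma_0$, select the first day $t\le T$ with $(1+\varepsilon)\sigma_t^2<\sigma_s^2$, if there is one. This selects $k=O(\varepsilon^{-1}\log(2/\varepsilon))$ days. Let $\hat\sigma_t$ be the error bound of the last selected day up to $t$. Then
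$$\sigma_t^2\le\hat\sigma_t^2\le(1+\varepsilon)\sigma_t^2+\varepsilon^2\sigma_0^2 .$$

Put $\omega=\varepsilon\sigma_0/M$. Given a schedule $v$, form $v'$ by adding $\omega$ to $v_{T+1}$. The weights $\lambda'_t$ of $v'$ sum to at most $1/\omega$, so
$$R_{\hat\sigma}(v')\le(1+\varepsilon)R_\sigma(v)+\frac{\varepsilon^2\sigma_0^2}{2\omega}.$$
For any price process, $\frac12\sum_tv'_tq_t\le\frac12\sum_tv_tq_t+\omega M^2/2$. Lemma 2 now gives $\Phi_{\hat\sigma}(q)\le(1+\varepsilon)\Phi_\sigma(q)+\varepsilon M\sigma_0$. Also $\Phi_\sigma(q)\le M\sigma_0$ by Cauchy–Schwarz. By Theorem 2, replacing $\sigma$ with $\hat\sigma$ raises the minimax cost by at most $2\varepsilon M\sigma_0$.

Merge each selected day with the unselected days that follow it, keeping all their decision variables but only the selected forecast. Repeating forecasts turns any admissible law for the merged instance into one for $\hat\sigma$. The merged instance therefore has minimax cost at most $\Gamma^*+2\varepsilon M\sigma_0$. Its algorithms can be run on the original instance with no larger guarantee.

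Apply (Tree) to the merged instance with $\delta=\varepsilon M$. There are $O(1/\varepsilon)^k$ grid sequences. We may require $v_{T+1}\ge\omega$ at a loss of $O(\varepsilon M\sigma_0)$, because adding $\omega$ to $v_{T+1}$ and $\omega M^2/2$ to $\Gamma$ preserves feasibility. On $[\omega,\infty)$, replace $1/w$ by a convex piecewise linear upper bound with error $\varepsilon M/\sigma_0$ and $\operatorname{poly}(1/\varepsilon)$ pieces. The result is a linear program of the stated size, and the total loss is $O(\varepsilon M\sigma_0)$. Rescale $\varepsilon$. ∎

Lemma 3, applied to a price that stays at zero through day $T$ and then jumps to $\{-C,c\}$, gives $\Gamma^*\ge\sigma_T\sqrt{cC}$. The scheme is therefore multiplicative whenever $\sigma_0/\sigma_T$ and $M/\sqrt{cC}$ are bounded.

## 4. Minimax Optimal Algorithms in Structured Supply Models

By Theorem 2, an exact solution requires only a description of the attainable pairs. We give compact descriptions for two supply models and prove hardness for a third.

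### 4.1. Workforce Planning with Convex Hiring and Releasing Costs

Let $x_t$ be scalar, with $X=\sum_tx_t$ and $K(x)=\sum_{t=0}^Tg_t(x_t)$. Each $g_t$ is convex and piecewise linear on a bounded interval of allowed values. This permits daily limits and arbitrary day-dependent release fees. It also permits any number of pools that keep their size and wage until a deadline, since hires from such a pool can be deferred to that day.

Let $g_t^*(P)=\max_x\{Px-g_t(x)\}$. On day $T+1$ only $x=0$ is allowed, so $g_{T+1}^*=0$. Let $H$ consist of $-C$, $c$, and all slopes of the $g_t$ between them. Consider the following program in $\Gamma$, $v$, and functions $\phi_1,\dots,\phi_{T+1}$ on $H$, with $\phi_{T+2}=0$:
$$\begin{aligned}\inf\quad&\Gamma+R(v)\\ \text{s.t.}\quad&\phi_t\text{ is concave on }H&&(1\le t\le T+1),\\ &\phi_t(P)\ge\phi_{t+1}(P)+v_tP^2/2-g_t^*(P)&&(1\le t\le T+1,\ P\in H),\\ &\Gamma\ge f_0P+\phi_1(P)-g_0^*(P)&&(P\in H).\end{aligned} \tag{Daily}$$
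It has $O(T|H|)$ variables and linear constraints. Define $\Psi_t(y)=\max_{P\in H}\{Py+\phi_t(P)\}$ and $X_{-1}=0$.

**Theorem 4.** *The value of (Daily) is $\Gamma^*$. Given a feasible solution, choosing $x_t$ to minimize $g_t(x)+\Psi_{t+1}(m_t-X_{t-1}-x)$ gives a cost guarantee of at most $\Gamma+R(v)$.*

*Proof.* **Sufficiency.** Interpolate each $\phi_t$ linearly, which gives a concave function on $[-C,c]$. Each $g_t^*$ is affine between consecutive points of $H$. The minimax theorem therefore yields
$$\min_x\{g_t(x)+\Psi_{t+1}(z-x)\}=\max_{P\in H}\{Pz+\phi_{t+1}(P)-g_t^*(P)\}. \tag{6}$$
Let $y_t=m_t-X_t$. On day 0, (6) gives $g_0(x_0)+\Psi_1(y_0)\le\Gamma$. For $t\ge1$, apply (6) with $z=y_{t-1}+v_tp_t$ and use $Pp_t\le(P^2+p_t^2)/2$ to get
$$g_t(x_t)+\Psi_{t+1}(y_t)\le\Psi_t(y_{t-1})+v_tp_t^2/2 . \tag{7}$$
Since $\Psi_{T+2}(y_{T+1})$ is the imbalance cost, summing proves (3).

**Necessity.** Suppose an algorithm attains $(\Gamma,v)$. Working backward, define $\phi_t$ as the least concave majorant on $H$ of $\phi_{t+1}(P)+v_tP^2/2-g_t^*(P)$. Taking a concave majorant does not change the maximum after a linear function is added, so
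$$\Psi_t(y)=\max_{P\in H}\{Py+\phi_{t+1}(P)+v_tP^2/2-g_t^*(P)\}.$$
Let the adversary choose $p_t$ to be a maximizer at $y=y_{t-1}$. Taking $P=p_t$ in (6) shows that (7) holds in reverse, whatever the algorithm does. Summing and using (3) gives $\Gamma\ge g_0(x_0)+\Psi_1(y_0)$. By (6), the last constraint of (Daily) holds. Theorem 2 completes the proof. ∎

### 4.2. Workforce Planning with One Decaying Pool

Consider one pool of size $s$ with $\rho_0\ge\dots\ge\rho_T>0$, and put $\rho_{T+1}=0$. Given $(\Gamma,v)$, define
$$U_t=f_0+\frac\Gamma C-\frac{Cw_1}2+\sum_{j=1}^t\frac{v_j(C+p_j)^2}{2C},\qquad B_t=f_0-\frac\Gamma c+\frac{cw_1}2-\sum_{j=1}^t\frac{v_j(c-p_j)^2}{2c}.$$
The cap $U_t$ only rises and the floor $B_t$ only falls. They can therefore play the role of nested prediction intervals in the greedy algorithm of Feng et al.

Let $\theta_{tk}=(1-\rho_k/\rho_t)^+$. The constraints of the following program are linear in $(\Gamma,v)$:
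$$\begin{aligned}\inf\quad&\Gamma+R(v)\\ \text{s.t.}\quad&U_0\ge0,\qquad\rho_ks+\theta_{0k}U_0+\sum_{t=1}^{k-1}\frac{(c+C)^2\,\theta_{tk}}{2(C+c\,\theta_{tk})}\,v_t\ge B_0\qquad(0\le k\le T+1).\end{aligned} \tag{Pool}$$

**Theorem 5.** *The value of (Pool) is $\Gamma^*$. Given a feasible solution, hiring up to the level $U_t$ each day, until the pool runs out, gives a cost guarantee of at most $\Gamma+R(v)$.*

*Proof.* Expanding the squares shows that (3) is equivalent to $B_{T+1}\le X_T\le U_{T+1}$. Put $U_{-1}=0$ and $B_{-1}=B_0$, and define
$$Y_k=\rho_ks+\sum_{t=0}^{k-1}\theta_{tk}(U_t-U_{t-1}).$$
Since
$$\min_p\Big\{\frac{\theta(C+p)^2}{2C}+\frac{(c-p)^2}{2c}\Big\}=\frac{(c+C)^2\theta}{2(C+c\theta)},$$
constraint $k$ says exactly that $Y_k\ge B_{k-1}$ on every path.

**Sufficiency.** The greedy algorithm keeps $X_T\le U_T\le U_{T+1}$. Let $k$ be the first day on which it cannot reach the cap, with $k=T+1$ if there is none. Then $X_T=Y_k\ge B_{k-1}\ge B_{T+1}$.

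**Necessity.** Suppose an algorithm satisfies (3). Continuing any history with $p=-C$ freezes the cap. Since hires are irrevocable, $0\le X_t\le U_t$ on every path. Supply feasibility gives $X_T\le\rho_ks+\sum_t\theta_{tk}x_t$. The coefficients $\theta_{tk}$ are nonnegative and nonincreasing in $t$, so summation by parts gives $X_T\le Y_k$. Continuing with $p=c$ from day $k$ onward freezes the floor at $B_{k-1}$. Hence $Y_k\ge B_{k-1}$ on every path. Apply Theorem 2. ∎

**Remark 3.** If $\sigma_T>0$, both (Daily) and (Pool) attain their infima, so the two algorithms are exactly minimax optimal. Indeed, each program implies $\Gamma\ge c^2w_1/2-O(1)$, using $P=c$ or $k=0$ respectively, and $R(v)\to\infty$ as $v_{T+1}\to0$.

### 4.3. Workforce Planning with Many Decaying Pools

With several pools, the adversary can randomize how quickly the demand is revealed. The platform then does not know which pool to conserve. This is enough to encode graph coloring.

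**Theorem 6.** *Consider the decaying-pool model with $c=C=1$. Unless P = NP, no algorithm computes $\Gamma^*$ to within $\varepsilon\sigma_0$, or to within a factor $1+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

The proof is in Appendix B.

## 5. Conclusion & Future Directions

The mean squared error at each lead time is enough to determine a minimax staffing policy. The policy is explicit under linear fees, and it can be approximated efficiently under arbitrary polyhedral constraints.

**Future research.** We do not know whether a fixed number of decaying pools admits an exact program of polynomial size. Also open are a closed form for nonnegative demand below the threshold in Remark 2, and an extension to several stations with a known error covariance matrix.

## Appendix A. Further Related Work

*Ordering with evolving forecasts.* The closest work is Feng et al. (2025). We take from it the decaying-pool model, the aim of being agnostic to the forecasting method, and the greedy argument in Section 4.2. Wang et al. (2012) solve the multi-order newsvendor under a specified martingale model of forecast evolution (Heath and Jackson 1994). Risk-limiting dispatch (Rajagopal et al. 2013) is a related Bayesian problem in electricity markets. Theorem 1 is a distribution-free counterpart of these last two problems.

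*Distribution-free inventory.* Gallego and Moon (1993) extend Scarf's rule in several directions, including a recourse purchase after demand is seen. The one-day quadratic bound in Theorem 1 is the classical one from this literature. Xin and Goldberg (2022) solve a multi-period problem in which the demands themselves form a martingale with known mean and support. Their worst case has an absorbing drop, like that of Remark 1. Their model has no forecasts of prescribed accuracy.

*Combining and stabilizing forecasts.* De Oliveira et al. (2026) and Guo et al. (2026) study robust aggregation of several sources for a single decision. Weighted averaging under unknown correlation underlies covariance intersection (Julier and Uhlmann 1997). The identity in Lemma 1 is the usual completion of squares from least-squares and minimax filtering (Başar and Bernhard 1995). Godahewa et al. (2025) propose recursion (2), with a tuned constant gain, to stabilize forecasts. Van Belle et al. (2026) illustrate the cost of instability by simulating a newsvendor with revision fees. Theorem 1 identifies the minimax optimal gains for such fees.

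*Martingale prices.* Martingales confined between buying and selling prices are a standard dual object in markets with transaction costs (Jouini and Kallal 1995). Here we also use them to generate the least favorable forecasts.

## Appendix B. Missing Proofs

### B.1. Proof of Theorem 6

We reduce from 3-colorability. Given a graph $G_0$, let $G$ be its Cartesian product with a triangle, and label the vertices of $G$ by $1,\dots,N$. If $G_0$ is 3-colorable, the three cyclic shifts of a coloring partition $G$ into three independent sets. Otherwise, the independence number satisfies $\alpha(G)\le N/3-1$.

**The instance.** Put
$$\eta=\frac1{2N},\qquad\omega=\frac{\eta^2}{128},\qquad\gamma_j=\frac12+(j-1)\eta\quad(1\le j\le N+1),\qquad h(z)=\frac z{2-z}.$$
On $[0,1]$ we have $\frac12\le h'\le2$, $h''\ge\frac12$ and $h(z)\le z-\frac14\min(z,1-z)$. Also $h(1/4)=1/7$.

For $j\le N$, let $L_j$ be the affine function with $L_j(\gamma_j)=h(\gamma_j/4)-\omega$ and $L_j(\gamma_{j+1})=h(\gamma_{j+1}/4)$. Its slope $\mu_j$ lies in $(0,1]$. Put $\mu_{N+1}=0$.

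Let $T=2N+2$, and call $\ell_j=N+1+j$, for $1\le j\le N+1$, the *late days*. A *test* consists of a day $e$ and a linear form $\kappa(y)=\sum_j\kappa_jy_j$ on $\mathbb R^{N+1}$. We use the following tests.

- On day $j\le N$, the forms are $y_j/4$ and $\gamma_{j+1}y_{N+1}/4$.
- On day $N+1$, the forms are $y_{N+1}/4$, then $y_j/(4\gamma_j)$ for each vertex $j$, and $(y_j+y_k)/(4(\gamma_j+\gamma_k+\eta))$ for each edge $jk$.

Each form has nonnegative coefficients with sum at most 1. Let $J$ be the number of tests, and set $A_1=8N$, $A_2=2A_1$ and $A_3=4JA_2$. Define a schedule by
$$v_j=1\ \ (j\le N),\qquad v_{N+1}=A_1,\qquad v_{\ell_j}=A_3+A_2\sum_{\text{tests}}\kappa_j,\qquad v_{T+1}=1 .$$

There are three kinds of pools.

- Each test has a pool of size $A_2$, with $\rho_t=1$ for $t\le e$ and $\rho_t=\sum_{j:\ell_j\ge t}\kappa_j$ for $t>e$.
- Each $j\le N+1$ has a *deadline pool* of size $A_3+\mu_j$, with $\rho_t=\mathbf 1\{t\le\ell_j\}$.
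- An *initial pool* of size $w_1$ is available only on day 0.

Set $q^*_0=0$, $q^*_{N+1}=1/7$ and $q_T^*=q^*_{T+1}=1$. For $j\le N$, set
$$q_j^*=\tfrac13h(\gamma_j/4)+\tfrac23h(\gamma_{j+1}/4),\qquad q^*_{\ell_j}=\gamma_j+\tfrac23\eta .$$
This sequence is nondecreasing. Finally, let $f_0=w_1/2$ and $\sigma_t^2=\sum_{s>t}w_s^2\Delta q_s^*$. The instance has polynomial size, and $\sigma_0\le w_1\le\operatorname{poly}(N)$.

Define $W_0=1+A_1/7+\sum_{j\le N}L_j(0)$. Since $-1\le L_j(0)\le1/7$, we have $0\le W_0$ and $W_0+\omega N\le w_1$.

**Step 1: A change of measure.** For each pool, the fractions $x_{it}/(\rho_{it}s_i)$ describe a randomized stopping rule that may never stop. Hence
$$\Pi(P)=\sum_is_i\max_\tau\mathbb E[\rho_{i\tau}P_\tau^+],$$
where $\tau\le T$ ranges over stopping times.

If $P_0=-1$, then $P\equiv-1$, and Lemma 2 gives $D(P)\le R(v)$. Otherwise, let $\mathbb E^*$ denote expectation under the density $(1+P_{T+1})/(1+P_0)$, and put $Z_t=2P_t^+/(1+P_t^+)\in[0,1]$. Then $P_t^+=h(Z_t)=(1+P_t)Z_t/2$. Since $f_0=w_1/2$,
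$$f_0P_0+\frac12\sum_tv_tq_t=\frac12\sum_tv_t\,\mathbb E[(1+P_t)P_t]\le\frac{1+P_0}2\sum_tv_t\,\mathbb E^*h(Z_t).$$
Lemma 2 now gives
$$D(P)\le R(v)+\frac{1+P_0}2\,W-w_1P_0^+,\qquad W=\sum_tv_t\,\mathbb E^*h(Z_t)-\sum_is_i\max_\tau\mathbb E^*[\rho_{i\tau}Z_\tau], \tag{8}$$
where the last sum omits the initial pool.

**Step 2: The bound $W\le W_0+\omega\alpha(G)$.** Write
$$S_j=Z_{\ell_j},\qquad y_j(t)=\mathbb E^*[S_j\mid\mathcal F_t],\qquad\xi=\sum_j\min(S_j,1-S_j).$$
The late days contribute at most $\sum_jv_{\ell_j}y_j(0)-A_3\mathbb E^*\xi/4$ to the first sum in $W$. Deadline pool $j$ has stopping value at least $y_j(0)$.

For a test pool, stop on day $e$ if $Z_e>\kappa(y(e))$. Otherwise, stop on the first late day with $S_j\ge\frac12$, or on day $T$ if there is none. This second option pays at least $\kappa(S)-\xi$. Indeed, if $j$ is that first index, then
$$\kappa(S)\le\sum_{k<j}S_k+\rho_{\ell_j}\le\xi+\rho_{\ell_j}S_j,$$
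and if there is no such index, then $\kappa(S)\le\xi$. The stopping value of the test pool is therefore at least
$$\kappa(y(0))+\mathbb E^*\big(Z_e-\kappa(y(e))\big)^+-\mathbb E^*\xi .$$
Substitute these bounds into $W$. The terms in $\xi$ cancel because $A_3=4JA_2$, which leaves
$$W\le1+\sum_{j\le N}\big[\mathbb E^*h(Z_j)-\mu_jy_j(0)\big]+A_1\mathbb E^*h(Z_{N+1})-A_2\sum_{\text{tests}}\mathbb E^*\big(Z_e-\kappa(y(e))\big)^+ .$$

The function $h$ is increasing and 2-Lipschitz. The last sum therefore pays for replacing each $Z_e$ by the minimum of that day's forms. Evaluating $y$ on day $N+1$, define $\nu\in[0,1]$ by
$$1-\nu=\min\Big\{1,\ \min_{j\le N}\frac{y_j}{\gamma_j},\ \min_{jk\in E(G)}\frac{y_j+y_k}{\gamma_j+\gamma_k+\eta}\Big\}.$$
Using $y_{N+1}\le1$ and $h((1-\nu)/4)\le1/7-\nu/8$, we obtain
$$W\le1+\frac{A_1}7-N\,\mathbb E^*\nu+\sum_{j\le N}\mathbb E^*\Big[h\Big(\frac{\min(y_j(j),\gamma_{j+1})}4\Big)-\mu_jy_j(j)\Big]. \tag{9}$$

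Let $\chi(\zeta)=\omega(1-2\zeta)^++\frac\eta2(-\zeta)^+$, which is convex and $\eta$-Lipschitz. For $y\in[0,1]$ and $\zeta=(y-\gamma_j)/\eta$, we claim that
$$h\big(\min(y,\gamma_{j+1})/4\big)\le L_j(y)+\chi(\zeta). \tag{10}$$
The chord of $h(y/4)$ through $\gamma_j$ and $\gamma_{j+1}$ is $L_j(y)+\omega(1-\zeta)$. There are three cases.

- If $0\le\zeta\le1$, then $h(y/4)$ lies below the chord by at least $\eta^2\zeta(1-\zeta)/64\ge\omega\min(\zeta,1-\zeta)$.
- If $\zeta>1$, the left side of (10) equals $L_j(\gamma_{j+1})\le L_j(y)$.
- If $\zeta<0$, the left side is at most $h(\gamma_j/4)$. This exceeds the chord by at most $\eta|\zeta|/2$, because the chord has slope at most $\frac12$.

Each case gives (10).

Put $\zeta_j=(y_j(N+1)-\gamma_j)/\eta$. Since $y_j(\cdot)$ is a martingale under $\mathbb E^*$, (9), (10) and Jensen's inequality give
$$W\le W_0+\mathbb E^*\Big[\sum_{j\le N}\chi(\zeta_j)-N\nu\Big]\le W_0+\mathbb E^*\sum_{j\le N}\chi(\zeta_j+\nu/\eta).$$
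By the definition of $\nu$, the numbers $\zeta_j+\nu/\eta$ are nonnegative and sum to at least 1 on every edge. Those below $\frac12$ therefore form an independent set. Each of them contributes at most $\omega$, and the others contribute zero. Thus $W\le W_0+\omega\alpha(G)$.

This bound lies in $[0,w_1]$. After it is substituted into (8), the right side is largest at $P_0=0$. Theorem 2 gives
$$\Gamma^*\le R(v)+\tfrac12\big(W_0+\omega\alpha(G)\big). \tag{11}$$

**Step 3: The 3-colorable case.** We first define $Z$ under $\mathbb E^*$. On day 1, reveal a uniformly random member $I$ of the partition into three independent sets. Put $y_j=\gamma_j$ for $j\in I$, $y_j=\gamma_{j+1}$ for the other vertices, and $y_{N+1}=1$. The sequence $y_j$ is nondecreasing. With $u$ independent and uniform on $[0,1]$, set
$$Z_0=0,\qquad Z_j=y_j/4\ \ (j\le N),\qquad Z_{N+1}=1/4,\qquad S_j=\mathbf 1\{u\le y_j\},\qquad Z_{T+1}=1 .$$
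In the finite filtration generated by $I$ and $Z$, the process $Z$ is a submartingale. Every test satisfies $Z_e\le\kappa(y(e))$, because $I$ is independent.

Next we realize $Z$ by a price process. Give a history on day $t$ its starred probability multiplied by $1-Z_t/2$, and give it the price $h(Z_t)$. Since $Z$ is a submartingale, the children of a history have no more total probability than the history itself. Send the remainder to the absorbing price $-1$. The identity $(1+h(z))(1-z/2)=1$ shows that $1+P$ is a martingale, and that the change of measure in Step 1 recovers $\mathbb E^*$.

Here $P_0=0$ and $q_t=\mathbb E^*h(Z_t)=q_t^*$. The choice $r_t=w_t^2\Delta q_t^*$ gives $\Phi(q^*)\ge\frac12\sum_tv_tq_t^*+R(v)$. Hence $D(P)\ge R(v)+W/2$.

By the submartingale property, deadline pool $j$ has stopping value $y_j(0)$. For a test pool, the martingale $\kappa(y(t))$ dominates $\rho_tZ_t$. For $t\le e$ this follows from $Z_e\le\kappa(y(e))$, and for $t>e$ it follows from $Z_t\le y_j(t)$ whenever $\ell_j\ge t$. The stopping value of the test pool is thus at most $\kappa(y(0))$. Therefore
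$$W\ge1+\frac{A_1}7+\sum_{j\le N}\mathbb E^*\big[h(y_j/4)-\mu_jy_j\big]=W_0+\frac{\omega N}3 .$$

**Conclusion.** If $G_0$ is 3-colorable, then $\Gamma^*\ge R(v)+\frac12(W_0+\omega N/3)$. Otherwise, (11) places $\Gamma^*$ at least $\omega/2$ below this computable threshold. The ratio $\omega/\sigma_0$ is at least inverse polynomial in $N$, which proves the additive statement. Hiring $f_0$ from the initial pool shows that $\Gamma^*\le\sigma_0$, so the multiplicative statement follows. ∎
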